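# Federated Learning with Server Learning: Optimal Round Complexity for Non-IID Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mai, La and Zhang proposed that the server in federated learning should also learn from a dataset of its own. Their convergence bound after $T$ rounds contains the heterogeneity of the clients in its leading $T^{-1/2}$ term. Under the same assumptions, we give an algorithm for which client heterogeneity and server noise enter only at order $T^{-2/3}$. When $S$ of $N$ clients participate in each round, a variant improves the factor $N^{2/3}/S$ of SCAFFOLD with momentum to $\sqrt N/S$, without assuming that individual sample losses are smooth. We also prove a matching lower bound for all randomized algorithms. Whenever the server is at least as accurate and as fast as a client, these results determine the dimension-free round complexity in all parameters, up to universal constants in the number of rounds and the accuracy.

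## I. Introduction

In Federated Learning (FL), $N$ clients minimize the average $F$ of their losses by exchanging messages with a server. Only $S$ clients take part in a round, and each of them evaluates $K$ stochastic gradients of variance $\sigma^2$. When the clients' data are not identically distributed (non-IID), their gradients differ from $\nabla F$, say by $G$ in root mean square. A small sample of clients then gives a poor descent direction.

Mai, La and Zhang [1] counter this with data held by the server. Their algorithm, FSL, follows each aggregation with $K_0$ stochastic gradient steps of variance $\sigma_0^2$ on a server loss $f_0$, whose gradient is within $\bar\xi$ of $\nabla F$. Let $\alpha$ be the relative weight of the server, which is $\gamma/(1+\gamma)$ in their notation. Their main result [1, Thm. 2] bounds the squared gradient of the surrogate loss $\tilde F=(1-\alpha)F+\alpha f_0$. With the best step size, its leading term has order

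$$\sqrt{\frac{L\tilde D\,\Psi_\alpha}{T}},\qquad \Psi_\alpha=\alpha^2\frac{\sigma_0^2}{K_0}+(1-\alpha)^2\Big(\frac{\sigma^2}{SK}+\frac{\rho G^2}{S}\Big),\qquad \rho=\frac{N-S}{N-1}. \tag{1}$$

Here $L$ is the smoothness constant and $\tilde D$ is the initial gap of $\tilde F$. Their bound for $F$ has the additional term $\alpha\bar\xi^2$.

**Background:** Let $D$ be the initial gap of $F$. The closest results fall into four groups.

- *Server and auxiliary data.* FedCLG [2] removes $G$ from the rate when the server's gradients are unbiased for $\nabla F$, but the server's variance stays in the $T^{-1/2}$ term. Auxiliary losses also help under Hessian similarity [3], [4], which is not assumed in [1] or here.

- *Control variates.* SCAFFOLD [5] needs no bound on $G$. Its momentum version SCAFFOLD-M [6] has the rate
$$\sqrt{\frac{LD\sigma^2}{SKT}}+\frac{LD}{T}\Big(1+\frac{N^{2/3}}{S}\Big). \tag{2}$$
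To our knowledge, this is the best such rate for partial participation when the noise is only assumed to have bounded variance.

- *Recursive variance reduction.* SPIDER [7], PAGE [8] and their federated versions [6], [9] attain the terms $\sqrt N/S$ or $(LDG/ST)^{2/3}$. They require exact client gradients, or smooth sample losses together with the evaluation of one sample at two points. The assumptions of [1] provide neither.

- *Lower bounds.* Tight bounds are known for a single exact or stochastic oracle [10], [11], and for convex problems with identical clients [12]. Bounds for zero-respecting algorithms are given in [9] for distributed problems and in [13] for a single biased oracle. Peng, Tang and Jia [14] recently proved the bound $\Omega(N+\sqrt N LD/\epsilon^2)$ for individually smooth finite sums. None of these treats heterogeneous noisy clients together with a biased server.

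**Motivation:** Comparing upper bounds does not tell us whether server data are useful, because a better client-only method might achieve the same gain. We therefore ask for the smallest number of rounds that any algorithm needs in the model of [1].

**Contributions:**

- We give an algorithm, *Nested FSL*, whose leading term for the original loss $F$ is $\sqrt{LD\sigma^2/(SKT)}$. The quantity $\Psi_\alpha$ enters only at order $T^{-2/3}$, and the bias term is $\alpha^2\bar\xi^2$.

- With stored client gradients, it replaces $N^{2/3}$ in (2) by $\sqrt N$, under the same assumptions and the same client sampling.

- We prove a lower bound that matches without logarithmic factors. It allows randomization, adaptive client selection and arbitrary messages. It shows that a server and clients can be polynomially faster together than either is alone. It also shows that, for heterogeneous clients, server gradients give no worst-case gain at accuracies well below $\bar\xi$.

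Several ingredients come from earlier work. Nested reference points are due to Zhou, Xu and Gu [15], and binary-tree gradient estimators appear in private optimization [16], [17]. The stored gradients follow SAGA [18] and SCAFFOLD. Our lower bound uses the chain, soft projection and localized noise of [10], [11], and a Gaussian form of the weak hiding idea of [14]. What we add is an allocation of rounds that absorbs independent noise at constant cost, the use of the server at the root of the tree, and a hard instance that limits client sampling, local steps and server learning simultaneously.

Section II describes the model and the algorithm, Section III states the results, and Section IV concludes. The proofs are in the Appendix.

**Notation:** We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. A function is $L$-smooth if its gradient is $L$-Lipschitz, which is the property used in the proofs of [1]. The symbols $O$, $\Omega$ and $\Theta$ hide universal constants only.

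## II. Problem Formulation and Our Approach

### A. Problem Formulation

As in the analysis of [1], the objective is

$$F(x)=\frac1N\sum_{i\in[N]}f_i(x),\qquad x\in\mathbb R^d .$$

We are given $x_0$ with $F(x_0)-\inf F\le D$ and seek $\hat x$ with small $\mathbb E\|\nabla F(\hat x)\|^2$. Throughout, $N\ge2$, $1\le S\le N$, $K\ge2$ and $K_0\ge1$.

Each participant accesses its own loss through a stochastic gradient oracle. A *round* has three steps.

1. The server selects at most $S$ clients and sends them messages.
2. Each selected client makes at most $K$ oracle calls, one after another, and replies.
3. The server makes at most $K_0$ calls to its oracle for $f_0$.

An *algorithm* is any measurable, possibly randomized, rule that chooses the clients, messages, query points and output from the information available to the participant concerned. It may depend on $d$ and on the problem parameters. FSL, FedAvg and SCAFFOLD are examples.

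### B. Nested FSL Algorithm

The algorithm uses two routines. In each of their rounds, the server draws a fresh uniformly random set $\mathcal S$ of $S$ clients.

$\mathrm{Anchor}(x)$ estimates $\nabla F(x)$. It runs for $m$ rounds and returns the average over these rounds of

$$\alpha\,\bar g_0(x)+(1-\alpha)\Big[\frac1S\sum_{i\in\mathcal S}\big(\bar g_i(x)-c_i\big)+\frac1N\sum_{i\in[N]}c_i\Big],$$

where $\bar g_i(x)$ is the mean of $K$ calls at $x$, or of $K_0$ calls for $i=0$. There are two modes.

- In the *stateless mode*, all $c_i$ are zero.
- In the *table mode*, $\alpha=0$. An initial pass of $\lceil N/S\rceil$ rounds sets $c_i=\bar g_i(x_0)$ for every client; SCAFFOLD-M also starts with such a pass. At the end of $\mathrm{Anchor}(x)$, each client that was sampled has $c_i$ replaced by the first $\bar g_i(x)$ it reported.

$\mathrm{Diff}(x,y,m')$ estimates $\nabla F(x)-\nabla F(y)$ in $m'$ rounds. Each sampled client returns the mean of $\lfloor K/2\rfloor$ calls at $x$ minus the mean of $\lfloor K/2\rfloor$ calls at $y$. The server averages all replies.

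Given a depth $J\ge0$, the *level* of an integer $k\ge0$ is the largest $j\le J$ such that $2^j$ divides $k$.

> **Algorithm 1: Nested FSL**
>
> **Input:** $x_0$, $\alpha$, $n$, $m$, $J$, $m_0,\dots,m_{J-1}$.
>
> **For** $k=0,\dots,n-1$, with $j$ the level of $k$:
> 1. If $j=J$, set $v_k=\mathrm{Anchor}(x_k)$.
> 2. If $j<J$, set $v_k=v_{k-2^j}+\mathrm{Diff}(x_k,x_{k-2^j},m_j)$.
> 3. Set $x_{k+1}=x_k-v_k/(2L)$.
>
> **Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{n-1}$.

In each round, a sampled client receives at most two models and uploads one vector.

## III. Convergence Results

### A. Server Data as an Anchor for FL

We first explain the design informally. Estimating a gradient from clients is expensive when $G$ is large. Estimating the change of the gradient between nearby points is cheap, because each client's own gradient changes slowly. The server is therefore best used for occasional estimates of the full gradient, which the clients then keep current.

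The obstacle is oracle noise, which does not cancel in a difference. A recursive estimator adds one noisy difference per update, so this noise accumulates. In Algorithm 1, each $v_k$ contains at most one difference per level. Level $j$ is recomputed at most once in $2^j$ updates, so we can average it over $(3/2)^j$ times as many rounds as level $0$. The total noise $\sum_j(2/3)^j$ and the total cost $\sum_j(3/4)^j$ then both stay bounded.

### B. Convergence Analysis

We use the four assumptions of [1].

**Assumption 1.** Each of $f_0,f_1,\dots,f_N$ is $L$-smooth.

**Assumption 2.** $\frac1N\sum_{i\in[N]}\|\nabla f_i(x)-\nabla F(x)\|^2\le G^2$ for all $x$.

**Assumption 3.** $\|\nabla f_0(x)-\nabla F(x)\|\le\bar\xi$ for all $x$.

**Assumption 4.** Each oracle call of participant $i$ uses fresh randomness and returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma_i^2$. Here $\sigma_i=\sigma$ for $i\in[N]$.

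For an accuracy $\epsilon$ with $0<\epsilon^2\le LD$, put

$$\kappa=\frac{LD}{\epsilon^2},\qquad \nu=\frac{\sigma^2}{SK\epsilon^2}.$$

Given $m\ge4$, let $J$ be the largest integer with $4^{J+1}\le Sm$, and set

$$n=\lceil\kappa\rceil,\qquad m_j=\Big\lceil \nu\,(3/2)^j+\frac{2\cdot4^j}{S}\,(3/2)^{J-j}\Big\rceil. \tag{3}$$

**Theorem 1.** *With the parameters (3), Algorithm 1 uses at most*

$$m+n\big(2+4\nu+7\sqrt{m/S}\big) \tag{4}$$

*rounds, apart from the initial pass of the table mode. Moreover:*

*(a) Under Assumptions 1–4, the stateless mode with $\alpha\in[0,1]$ and $m=4+\lceil\Psi_\alpha/\epsilon^2\rceil$ satisfies*
$$\mathbb E\|\nabla F(\hat x)\|^2\le\alpha^2\bar\xi^2+23\epsilon^2 .$$

*(b) Under Assumptions 1 and 4, the table mode with $m=4+\lceil 2N/S+\nu\rceil$ satisfies*
$$\mathbb E\|\nabla F(\hat x)\|^2\le27\epsilon^2 .$$

*Proof:* See Appendix A.

Choosing $\epsilon$ for a given number of rounds yields the following rates.

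**Corollary 1.** *For every $T\ge1$ and $\alpha\in[0,1]$, the stateless mode can be tuned to use at most $T$ rounds and satisfy*

$$\mathbb E\|\nabla F(\hat x)\|^2\le\alpha^2\bar\xi^2+O\bigg(\sqrt{\frac{LD\sigma^2}{SKT}}+\Big(\frac{LD}{T}\sqrt{\frac{\Psi_\alpha}{S}}\Big)^{2/3}+\frac{LD+\Psi_\alpha}{T}\bigg). \tag{5}$$

*If $T\ge CN/S$ for a universal constant $C$, the table mode can be tuned to use at most $T$ rounds, including its initial pass, and satisfy*

$$\mathbb E\|\nabla F(\hat x)\|^2=O\bigg(\sqrt{\frac{LD\sigma^2}{SKT}}+\frac{LD}{T}\Big(1+\frac{\sqrt N}{S}\Big)\bigg). \tag{6}$$

*Proof:* See Appendix B.

We compare these rates with earlier ones. First, neither $G$ nor $\sigma_0$ appears in the $T^{-1/2}$ term of (5), whereas both appear in (1). For $\alpha=1$, the bound does not involve $G$ at all. For $\alpha=0$, it has no bias term.

Second, (6) improves (2) whenever $S\ll N^{2/3}$.

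Third, the improvement also holds for the surrogate $\tilde F$ studied in [1]. Suppose $K_0\ge2$, and let Diff mix client and server differences with weights $1-\alpha$ and $\alpha$. Then (5) holds for $\tilde F$ with $\tilde D$ in place of $D$, with no bias term, and with $\sigma^2/(SK)$ replaced by the value of $\Psi_\alpha$ at $G=0$ (Appendix B). Thus $G$ leaves the leading term of [1, Thm. 2] for every server weight.

### C. Optimality

Define

$$A=\begin{cases}(1+\sigma_0^2/\epsilon^2)/K_0,&\bar\xi\le\epsilon,\\ \infty,&\bar\xi>\epsilon,\end{cases}\qquad\quad B=\min\Big\{A,\ \frac{G^2}{S\epsilon^2},\ \frac NS\Big\}.$$

The quantity $A$ is the number of rounds, possibly fractional, that the server needs to estimate one gradient of $F$ to accuracy $O(\epsilon)$. The quantity $B$ is the cost of the cheapest of three ways to overcome heterogeneity at one point: use the server, sample clients, or visit all clients. Let

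$$R(\epsilon)=B+\frac{LD}{\epsilon^2}\,\min\bigg\{A,\ \ 1+\frac{\sigma^2}{SK\epsilon^2}+\sqrt{\frac BS}\bigg\}. \tag{7}$$

An *instance* is a collection of losses and oracles that satisfies Assumptions 1–4 and has initial gap at most $D$.

**Theorem 2.** *Let $0<\epsilon^2\le LD$.*

*(a) Some algorithm uses $O(1+R(\epsilon))$ rounds and achieves $\mathbb E\|\nabla F(\hat x)\|^2\le27\epsilon^2$ on every instance.*

*(b) Suppose that*

$$G\ge\epsilon\qquad\text{or}\qquad A\le(1+\sigma^2/\epsilon^2)/K. \tag{8}$$

*There is a universal $c>0$ with the following property. For every $T\le cR(\epsilon)$, there is a dimension $d$ in which every $T$-round algorithm has $\mathbb E\|\nabla F(\hat x)\|^2\ge c\epsilon^2$ on some instance.*

*Proof:* See Appendices B and C.

Condition (8) holds for every $\epsilon$ if $\bar\xi\le G$, $\sigma_0\le\sigma$ and $K_0\ge K$. This is the situation that motivates [1]. The theorem has three consequences.

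First, cooperation can beat both parties. Take $\sigma=0$, $\bar\xi\le\epsilon$, $A=S\le\kappa$ and $N=G^2/\epsilon^2=S^4$. Then $R(\epsilon)=O(\kappa)$. The clients alone need $\Omega(\kappa S)$ rounds, by part (b) with $\bar\xi$ large. The server alone also needs $\Omega(\kappa S)$ rounds, by part (b) with $\sigma$ large.

Second, the benefit of server data ends at accuracy of order $\bar\xi$. If $\epsilon<\min\{\bar\xi,G\}$, then (7) does not depend on $K_0$ or $\sigma_0$. Even arbitrarily many exact server gradients per round then leave the lower bound unchanged.

Third, local steps cannot replace communication once $G$ and $\bar\xi$ exceed $\epsilon$. In that case $\Omega(LD/\epsilon^2)$ rounds are needed for every $K$, even with exact gradients and full participation.

## IV. Conclusions

We improved the convergence guarantee for FL with server learning under its original assumptions, and showed that the resulting round complexity is optimal under (8). An accurate server helps by replacing the cost of averaging over heterogeneous clients with the cost of averaging its own noise.

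The results concern worst-case instances in high dimension, and the tuning uses known problem parameters. We have not tested the algorithm experimentally, and the lower bound does not conflict with the gains observed on particular datasets in [1]. One regime remains open: when $G<\epsilon$ and the server is less useful than a single client, our upper bound holds but we do not claim that it is tight.

## Appendix: Proofs

We begin with two standard facts. The first is the variance formula for sampling without replacement.

**Lemma 1.** *Let $z_1,\dots,z_N$ have mean $\bar z$. The mean over a uniformly random subset of size $S$ is unbiased for $\bar z$, and its variance is*
$$\frac{\rho}{SN}\sum_i\|z_i-\bar z\|^2\le\frac1{SN}\sum_i\|z_i\|^2 .$$

**Lemma 2** (cf. [8]). *Let $x_{k+1}=x_k-v_k/(2L)$ for square-integrable $v_k$, and let $\hat x$ be uniform on $x_0,\dots,x_{n-1}$. Put $e_k=v_k-\nabla F(x_k)$ and $P=L^2\sum_{k<n}\mathbb E\|x_{k+1}-x_k\|^2$. Then*

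$$n\,\mathbb E\|\nabla F(\hat x)\|^2\le4LD+\sum_{k<n}\mathbb E\|e_k\|^2-2P .$$

*Proof:* Smoothness and the identity $2\langle\nabla F(x_k),v_k\rangle=\|\nabla F(x_k)\|^2+\|v_k\|^2-\|e_k\|^2$ give

$$\|\nabla F(x_k)\|^2\le4L\big(F(x_k)-F(x_{k+1})\big)+\|e_k\|^2-2L^2\|x_{k+1}-x_k\|^2 .$$

Sum over $k$ and take expectations. ∎

### A. Proof of Theorem 1

*Number of rounds.* The choice of $J$ gives $\sqrt{Sm}/4<2^J\le\sqrt{Sm}/2$. The anchors therefore use at most $(1+n/2^J)m\le m+4n\sqrt{m/S}$ rounds. For $j<J$, at most $n/2^j$ indices have level $j$. The differences therefore use at most

$$n\sum_{j<J}\Big(2^{-j}+\nu(3/4)^j+\frac{2^{J+1}}{S}(3/4)^{J-j}\Big)\le n\big(2+4\nu+3\sqrt{m/S}\big)$$

rounds. This proves (4).

*Error of the differences.* If $k$ has level $j<J$, then $e_k=e_{k-2^j}+\delta_k$, where $\delta_k$ is the error of Diff. This error has mean zero given everything that precedes the routine, so

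$$\mathbb E\|e_k\|^2=\mathbb E\|e_{k-2^j}\|^2+\mathbb E\|\delta_k\|^2. \tag{9}$$

Lemma 1, smoothness and $\lfloor K/2\rfloor\ge K/3$ give

$$\mathbb E\|\delta_k\|^2\le\frac1{m_j}\Big(\frac{L^2}{S}\,\mathbb E\|x_k-x_{k-2^j}\|^2+6\nu\epsilon^2\Big). \tag{10}$$

Unroll (9) down to the anchor index $k^\circ=2^J\lfloor k/2^J\rfloor$. Each step deletes the lowest nonzero binary digit of the index, so each level occurs at most once. An index $l$ of level $j<J$ occurs only in the unrollings of $k\in[l,l+2^j)$. Moreover,

$$\|x_l-x_{l-2^j}\|^2\le2^j\sum_{t=l-2^j}^{l-1}\|x_{t+1}-x_t\|^2,$$

and these ranges of $t$ are disjoint for different $l$ of level $j$. Hence

$$\sum_{k<n}\mathbb E\|e_k\|^2\le\sum_{k<n}\mathbb E\|e_{k^\circ}\|^2+P\sum_{j<J}\frac{4^j}{Sm_j}+6n\epsilon^2\sum_{j<J}\frac{\nu}{m_j}.$$

By (3), the two sums over $j$ are at most $\frac12\sum_{i\ge1}(2/3)^i=1$ and $\sum_{j\ge0}(2/3)^j=3$, respectively. Lemma 2 and $n\ge\kappa$ now give

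$$\mathbb E\|\nabla F(\hat x)\|^2\le22\epsilon^2+\frac1n\Big(\sum_{k<n}\mathbb E\|e_{k^\circ}\|^2-P\Big). \tag{11}$$

*Part (a).* A stateless anchor at $x$ has bias $\alpha(\nabla f_0(x)-\nabla F(x))$. By Lemma 1, its variance is at most $\Psi_\alpha/m\le\epsilon^2$. Thus $\mathbb E\|e_{k^\circ}\|^2\le\alpha^2\bar\xi^2+\epsilon^2$, and (11) proves the claim.

*Part (b).* Number the anchors $q=0,1,\dots$, and let

$$Z_q=\frac1N\sum_i\mathbb E\|\nabla f_i(x_{q2^J})-c_i\|^2,$$

with the table as it stands at the start of anchor $q$. Then $Z_0\le\sigma^2/K$, and Lemma 1 gives

$$\mathbb E\|e_{q2^J}\|^2\le\frac{Z_q+\sigma^2/K}{Sm}.$$

During an anchor, a given client is missed with probability $(1-S/N)^m\le e^{-2}<1/4$, independently of the past. After the update, the mean squared error of the table at $x_{q2^J}$ is therefore at most $Z_q/4+\sigma^2/K$.

Let $P_q$ be the part of $P$ with $q2^J\le k<(q+1)2^J$. Moving to the next anchor point and using smoothness, we obtain

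$$Z_{q+1}\le\tfrac12Z_q+2\sigma^2/K+2^{J+1}P_q .$$

By induction, $Z_q\le4\sigma^2/K+2^{J+1}\sum_{r<q}2^{-(q-1-r)}P_r$. Each anchor serves at most $2^J$ indices, so

$$\sum_{k<n}\mathbb E\|e_{k^\circ}\|^2\le\frac{5n\sigma^2}{SKm}+\frac{4^{J+1}}{Sm}P\le5n\epsilon^2+P .$$

Substituting into (11) completes the proof. ∎

### B. Proofs of Corollary 1 and Theorem 2(a)

Since $\kappa\ge1$, the total numbers of rounds in parts (a) and (b) of Theorem 1 are, respectively,

$$O\Big(\frac{\Psi_\alpha}{\epsilon^2}+\kappa\Big(1+\nu+\sqrt{\frac{\Psi_\alpha}{S\epsilon^2}}\Big)\Big)\qquad\text{and}\qquad O\Big(\frac NS+\kappa\Big(1+\nu+\frac{\sqrt N}{S}\Big)\Big). \tag{12}$$

*Corollary 1.* Let $\epsilon^2$ be a sufficiently large universal multiple of the expression inside $O(\cdot)$ in (5) or (6). If $\epsilon^2\le LD$, the corresponding count in (12) is at most $T$, and Theorem 1 applies. Otherwise output $x_0$, for which $\|\nabla F(x_0)\|^2\le2LD\le2\epsilon^2$.

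For the statement about $\tilde F$, note that $\tilde F$ is $L$-smooth and that both mixed routines are unbiased for it. Inequality (10) holds with $\nu\epsilon^2=(1-\alpha)^2\sigma^2/(SK)+\alpha^2\sigma_0^2/K_0$. The rest of the argument is unchanged.

*Theorem 2(a).* Choose the mode according to the term that attains $B$.

- If $B=A$, use the stateless mode with $\alpha=1$. Then $\bar\xi\le\epsilon$ and $\Psi_1/\epsilon^2\le B$.
- If $B=G^2/(S\epsilon^2)$, use the stateless mode with $\alpha=0$. Then $\Psi_0/\epsilon^2\le B+\nu$.
- If $B=N/S$, use the table mode.

In each case the error is at most $27\epsilon^2$, and (12) is $O\big(B+\kappa(1+\nu+\sqrt{B/S})\big)$.

If the minimum in (7) is attained by $A$, run biased SGD [19] at the server instead, with batches of $\lfloor1+\sigma_0^2/\epsilon^2\rfloor$ calls. Then $\mathbb E\|e_k\|^2\le2\epsilon^2$. Lemma 2 with $n=\lceil\kappa\rceil$ gives error at most $6\epsilon^2$ in at most $\lceil nA\rceil$ rounds. ∎

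### C. Proof of Theorem 2(b)

We take $x_0=0$. The hard loss is a chain of $M$ blocks, each with a hidden direction. A block is unlocked only by a query that is well aligned with the direction of the preceding block.

**Step 1: The functions.** Fix two nondecreasing $C^\infty$ functions $\psi$ and $\varphi$ such that

- $\psi=0$ on $(-\infty,3/4]$ and $\psi=1$ on $[4/5,\infty)$;
- $\varphi(t)=t$ on $[0,0.9]$ and $\varphi=1$ on $[2,\infty)$.

For $z\in\mathbb R^p$, let $\Pi(z)=\varphi(\|z\|)z/\|z\|$, with $\Pi(0)=0$. Then $\|\Pi(z)\|\le1$. The first two derivatives of $\Pi$ are bounded independently of $p$, since $\Pi$ is the identity near $0$ and equals $z/\|z\|$ for $\|z\|\ge2$.

From now on, $x=(x_1,\dots,x_M)$ denotes a point with blocks $x_s\in\mathbb R^p$. Given $u=(u_1,\dots,u_M)$, define

$$y_s=\langle u_s,\Pi(x_s)\rangle,\qquad a_0=1,\qquad a_s=\psi(y_s),\qquad \Theta_s=a_{s-1}\prod_{k=s}^M(1-a_k),$$

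and, for $w=(w_1,\dots,w_M)$,

$$\Phi(x)=-\sum_{s=1}^Ma_{s-1}(2+y_s)+\frac12\sum_{s=1}^M\big(\|x_s\|-0.9\big)_+^2,\qquad H_w(x)=\sum_{s=1}^M\Theta_s\langle w_s,\Pi(x_s)\rangle .$$

The next lemma is proved in Appendix D.

**Lemma 3.** *Suppose $0.99\le\|u_s\|\le1.01$ for all $s$. There are universal constants $C_0,c_0>0$ such that:*

*(i) $\Phi$ is $C_0$-smooth and $\Phi(0)-\inf\Phi\le4M$;*

*(ii) $\|\nabla\Phi(x)\|\ge c_0$ whenever $y_M<3/4$;*

*(iii) $\|\nabla H_w(x)\|$ and $\|\nabla^2H_w(x)\|$ are at most $C_0\max_s\|w_s\|$ for all $x$ and $w$.*

Let $\Lambda(x;o)=\Phi(x)-H_{o-u}(x)$, which is affine in $o=(o_1,\dots,o_M)$. Let $\Lambda^{[s]}$ be obtained from $\Lambda$ by replacing $a_s,\dots,a_M$ with zero. After this replacement, $\Theta_s=a_{s-1}$ and $\Theta_k=0$ for $k>s$. The two remaining terms that contain $u_s$ add up to $-a_{s-1}\langle o_s,\Pi(x_s)\rangle$. We thus have two properties.

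- **(P1)** $\Lambda^{[s]}$ depends on $(u,o)$ only through $u_1,\dots,u_{s-1}$ and $o_1,\dots,o_s$.
- **(P2)** If $y_k<3/4$ at $x$ for all $k\ge s$, then $\nabla\Lambda(x;o)=\nabla\Lambda^{[s]}(x;o)$.

**Step 2: The random instance.** Fix $\tau$ with

$$0\le\tau\le2G/\epsilon,\qquad \tau\le2\kappa, \tag{13}$$

and let $M=\lceil\kappa/(1+\tau)\rceil$. Draw all $u_s$ and $\zeta_{i,s}$, for $i\in[N]$ and $s\in[M]$, independently from $\mathcal N(0,I_p/p)$. Set

$$w^{(i)}_s=u_s+\tau\Big(\zeta_{i,s}-\frac1N\sum_{l\in[N]}\zeta_{l,s}\Big),\qquad \hat\sigma_i=\frac{\sqrt2\,\sigma}{\epsilon}\qquad(i\in[N]).$$

If $A<\infty$, set $w^{(0)}=u$ and $\hat\sigma_0=\sqrt2\sigma_0/\epsilon$. If $A=\infty$, set $w^{(0)}=0$ and $\hat\sigma_0=0$.

Participant $i$ has the loss $f_i=\Lambda(\cdot\,;w^{(i)})$, so $F=\Phi$. Its oracle returns $\nabla\Lambda(x;o)$ with $o=w^{(i)}+\hat\sigma_i\omega$, where $\omega$ has fresh independent $\mathcal N(0,I_p/p)$ blocks. This oracle is unbiased.

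Call $(u,\zeta)$ *regular* if all $\|u_s\|$ and $\|\zeta_{i,s}\|$ lie in $[0.99,1.01]$. The probability of this event tends to $1$ as $p\to\infty$. Also, $\mathbb E\max_s\|\omega_s\|^2\le1+\sqrt{2M/p}\le2$ for large $p$. By Lemma 3, there is a universal $C_1\ge3$ such that, for regular $(u,\zeta)$:

- every $f_i$ is $C_1(1+\tau)$-smooth;
- $\|\nabla f_i-\nabla F\|\le C_1\tau$ for $i\in[N]$;
- $\|\nabla f_0-\nabla F\|\le C_1$, and $f_0=F$ if $A<\infty$;
- the oracle variances are at most $C_1^2\sigma_i^2/\epsilon^2$.

Rescale each function $f$ to $x\mapsto(\lambda^2/\ell)f(\ell x/\lambda)$, where $\lambda=\epsilon/(4C_1)$ and $\ell=L/(C_1(1+\tau))$, and rescale the oracles accordingly. Gradients are multiplied by $\lambda$ and smoothness constants by $\ell$. Assumptions 1–4 then hold, by (13) and because $A=\infty$ means $\bar\xi>\epsilon$. Since $M(1+\tau)\le\kappa+1+\tau\le4\kappa$, the gap is at most $4M\lambda^2/\ell\le D$.

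It therefore suffices to show that, before rescaling, the gradient at the output is bounded below by a universal constant.

**Step 3: Stages.** For now, fix the sequence of selected client sets, and pad with dummy calls so that every participant uses its full budget. Split round $t=0,\dots,T-1$ into slot $2t$ for the clients and slot $2t+1$ for the server.

Call number $k=0,1,\dots$ of a participant in slot $h$ receives the time stamp $h+k/K$, or $h+k/K_0$ for the server. Treat the output as a final query in slot $2T$, with stamp $2T$. The *predecessors* of a query are all calls in earlier slots and the same participant's earlier calls in the same slot. This relation is transitive. Each query is a function of the algorithm's random seed and the answers to its predecessors.

Let $W$ be a power of two, possibly with a negative exponent. A query with stamp $\theta$ has *stage* $\lfloor\theta/W\rfloor+1$. For a given query, let $\mathcal P$ be the set of its predecessors of the same stage. Suppose $\mathcal P$ contains $q_0$ server calls, and $q$ client calls made by $r$ distinct clients.

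If $W\le1$, each stage lies inside one slot, so $\mathcal P$ contains only the participant's own calls. If $W\ge2$, each stage consists of $W/2$ rounds. Hence

$$q_0<WK_0,\qquad q<WSK,\qquad \begin{cases}r\le1\ \text{ and }\ q<WK,&W\le1,\\ r\le WS,&W\ge2.\end{cases} \tag{14}$$

Call $(\tau,W)$ *safe* if, for every selection sequence and every query,

- **(S1)** $A=\infty$ or $q_0\le\sigma_0^2/\epsilon^2$; and
- **(S2)** $q\le\sigma^2/\epsilon^2$ or $r\le\min\{N/2,\tau^2/4\}$.

The next lemma is proved in Appendix E.

**Lemma 4.** *Let $(\tau,W)$ be safe, and consider a query of stage $s\le M$. Let $\mu$ be the conditional mean of $u_s$ given the blocks $o_s$ of the calls in $\mathcal P$. Then $\mu\sim\mathcal N(0,\beta I_p/p)$ for some $\beta\le1/2$. The residual $u_s-\mu$ has law $\mathcal N(0,(1-\beta)I_p/p)$ and is independent of those blocks.*

**Step 4: At most one block is unlocked per stage.** Suppose that (13) holds, that $(\tau,W)$ is safe, and that

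$$T<\frac{\kappa W}{2(1+\tau)}. \tag{15}$$

Then $2T<MW$, so all stages are at most $M$. Consider the *truncated run*, in which each call of stage $s$ is answered by $\nabla\Lambda^{[s]}$.

By (P1) and induction over the calls, a query $x$ of stage $s$ in this run is a function of the seed, the Gaussian vectors with block index less than $s$, and the blocks $o_s$ of the calls in $\mathcal P$. It is therefore independent of $u_s-\mu$ and of every $u_k$ with $k>s$.

Given $x$, the variables $\langle u_s-\mu,\Pi(x_s)\rangle$ and $y_k$ for $k>s$ are thus centered Gaussians of variance at most $1/p$. Furthermore,

$$y_s\le\|\mu\|+\langle u_s-\mu,\Pi(x_s)\rangle ,$$

and $\|\mu\|^2$ has mean at most $1/2$ and variance at most $1/(2p)$. Since $1/\sqrt2<3/4$, Chebyshev's inequality shows that $y_k<3/4$ for all $k\ge s$, except with probability $O(M/p)$.

Suppose this holds for every query of the truncated run. By (P2) and induction, the true run then coincides with the truncated run, and its output has $y_M<3/4$.

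We now allow adaptive selection. For each of the at most $2^{NT}$ selection sequences, apply the argument to the algorithm that is forced to follow that sequence, and that queries $0$ once the original algorithm would have deviated. The actual run equals one of these forced runs. The numbers of sequences and of queries do not depend on $p$. By a union bound, the output has $y_M<3/4$ with probability tending to $1$ as $p\to\infty$, uniformly over algorithms.

For large $p$, there is hence a regular $(u,\zeta)$ for which this event has conditional probability at least $1/2$. By Lemma 3(ii), the rescaled instance satisfies

$$\mathbb E\|\nabla F(\hat x)\|^2\ge c_0^2\lambda^2/2=\Omega(\epsilon^2).$$

**Step 5: A quadratic instance.** The same conclusion holds if $(\tau,W)$ is safe and

$$\tau\le2G/\epsilon,\qquad T<W/2. \tag{16}$$

To see this, use one block and $\Lambda(x;o)=\frac12\|x\|^2-\langle o,x\rangle$, with $w^{(i)}$ and $o$ as in Step 2. For regular $(u,\zeta)$, all losses are $1$-smooth, the gap is at most $1$, and the other three bounds of Step 2 hold. Rescaling with $\ell=L$ and the same $\lambda$ gives an instance.

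Fix a selection sequence. By (16), every call is a predecessor of the output in the same stage. The output is a function of the seed and of the vectors $o$ of these calls. Before rescaling,

$$\nabla F(\hat x)=(\hat x-\mu)-(u-\mu),$$

and the two terms are independent by Lemma 4. Since $1-\beta\ge1/2$, the component of $u-\mu$ orthogonal to $\hat x-\mu$ has norm at least $1/2$, except with probability $O(1/p)$. We conclude by the same union bound as in Step 4.

**Step 6: Choice of parameters.** We use the following observation: a nonnegative integer smaller than $(1+z)/2$, where $z\ge0$, is at most $z$. Together with (14), it shows that $W\le A/2$ implies (S1). In each case below, $W$ is the largest power of two not exceeding the stated bound, and that bound is at most $A/2$.

*Case 1: $W\le\min\{A,1\}/2$.* If $G\ge\epsilon$, take $\tau=2$. Then $r\le1$ gives (S2). Otherwise take $\tau=0$. By (8) and (14), $q<(1+\sigma^2/\epsilon^2)/2$, which again gives (S2). By (15), the error is $\Omega(\epsilon^2)$ whenever $T<\kappa\min\{A,1\}/24$.

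*Case 2: $\nu>0$ and $W\le\min\{A,\nu\}/2$.* Take $\tau=0$. Then $q<WSK\le\sigma^2/\epsilon^2$ gives (S2). The error is $\Omega(\epsilon^2)$ whenever $T<\kappa\min\{A,\nu\}/8$.

*Case 3: $B\ge4$ and $W\le B/2$.* Take $\tau=\sqrt{2SB}$, which is at most $2G/\epsilon$. Here $W\ge2$ and $r\le SB/2\le\min\{N/2,\tau^2/4\}$, so (S2) holds. By (16), the error is $\Omega(\epsilon^2)$ whenever $T<B/8$.

The same is true whenever $T<\kappa\sqrt{B/S}/16$. If $\tau\le2\kappa$, this follows from (15) and $1+\tau\le2\sqrt{SB}$. If $\tau>2\kappa$, then $\kappa\sqrt{B/S}<B$, so $T<B/8$.

Finally,

$$R(\epsilon)\le\kappa\min\{A,1\}+\kappa\min\{A,\nu\}+B+\kappa\min\{A,\sqrt{B/S}\}.$$

If $B\ge4$, the three cases cover all four terms. If $B<4$, the last two terms add up to at most $6\kappa\min\{A,1\}$, because $B\le A$ and $\kappa\ge1$. For a small universal $c$, the condition $T\le cR(\epsilon)$ therefore places $T$ in one of the ranges above. ∎

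### D. Proof of Lemma 3

Here $C$ denotes a universal constant that may change from line to line.

*Part (i).* The first sum in $\Phi$ has a block tridiagonal Hessian whose blocks have norm at most $C$. The second sum is half the squared distance to a product of balls, so it is $1$-smooth. Since $|y_s|\le1.01$, we have $\Phi\ge-3.01M$, while $\Phi(0)=-2$.

*Part (ii).* Since $a_M=0$, there is a first index $s$ with $a_s<1$. Then $a_{s-1}=1$ and $y_s<4/5$. Write $x_s=t\theta$ with $t\ge0$ and $\|\theta\|=1$. Block $s$ of $\nabla\Phi$ is

$$g=-b\,\nabla\Pi(x_s)u_s+(t-0.9)_+\theta,\qquad b=1+\psi'(y_s)(2+y_{s+1})\ge1,$$

with $b=1$ if $s=M$. The Jacobian $\nabla\Pi(x_s)$ is the identity for $t\le0.9$. For larger $t$, it acts as $\varphi'(t)$ along $\theta$ and as $\varphi(t)/t$ on $\theta^\perp$.

If $t\le0.9$, then $\|g\|\ge0.99$. If $t\ge2$, then $\langle g,\theta\rangle\ge1.1$. In the remaining range, $\varphi(t)\ge0.9$, so $\langle u_s,\theta\rangle<8/9$. There are two possibilities.

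- If $\langle u_s,\theta\rangle\ge-8/9$, the component of $g$ in $\theta^\perp$ has norm at least $0.45\sqrt{0.99^2-(8/9)^2}>0.19$.
- Otherwise, $\langle g,\theta\rangle\ge\frac89\varphi'(t)+t-0.9$. This function is continuous and positive on $[0.9,2]$, because $\varphi'(0.9)=1$. It therefore has a positive minimum.

*Part (iii).* By linearity, assume $\max_s\|w_s\|\le1$. Put $z_s=\langle w_s,\Pi(x_s)\rangle\in[-1,1]$ and $z_{M+1}=0$, and view $H_w$ as the polynomial $h(a,z)=\sum_s\Theta_sz_s$.

Consider independent trials $0,\dots,M$ with success probabilities $a_0,\dots,a_M$. Let $I$ be the last success, and let $I_k$ be the last success before trial $k\ge1$. Then $\Theta_s=\Pr(I=s-1)$ and $h=\mathbb E\,z_{I+1}$. Define

$$\pi_k=\prod_{j>k}(1-a_j),\qquad \pi_{kl}=\prod_{j>k,\ j\ne l}(1-a_j)\quad(k<l).$$

The number $a_k\pi_k$ is the probability that the last success is $k$. The number $a_ka_l\pi_{kl}$ is the probability that the last two successes are $k$ and $l$. Therefore

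$$\sum_s\Theta_s\le1,\qquad\sum_ka_k\pi_k\le1,\qquad\sum_{k<l}a_ka_l\pi_{kl}\le1. \tag{17}$$

Conditioning on trial $k$ gives $\partial_{a_k}h=\pi_k\,(z_{k+1}-\mathbb E\,z_{I_k+1})$. The second factor does not involve $a_k,\dots,a_M$. Hence $\partial^2_{a_k}h=0$ and

$$|\partial_{a_k}h|\le2\pi_k,\qquad|\partial_{a_k}\partial_{a_l}h|\le2\pi_{kl},\qquad\sum_s|\partial_{a_k}\Theta_s|\le2\pi_k .$$

The last bound follows by maximizing the first over $z\in[-1,1]^M$.

Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$, and so $\|\nabla a_k\|^2\le Ca_k$. Both $a_k$ and $z_k$ depend only on block $k$ and have bounded first and second derivatives. Block $k$ of $\nabla H_w$ is $\Theta_k\nabla z_k+(\partial_{a_k}h)\nabla a_k$. By (17),

$$\|\nabla H_w\|^2\le C\sum_k\big(\Theta_k^2+a_k\pi_k^2\big)\le C .$$

The Hessian is the sum of a block diagonal matrix, with bounded blocks $\Theta_k\nabla^2z_k+(\partial_{a_k}h)\nabla^2a_k$, and of $U+V+V^\top$, where

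$$U=\sum_{k\ne l}(\partial_{a_k}\partial_{a_l}h)\,\nabla a_k\nabla a_l^\top,\qquad V=\sum_{k,s}(\partial_{a_k}\Theta_s)\,\nabla a_k\nabla z_s^\top .$$

Within each sum, different terms occupy different blocks. By (17), the Frobenius norms satisfy

$$\|U\|_F^2\le C\sum_{k<l}a_ka_l\pi_{kl}^2\le C,\qquad\|V\|_F^2\le C\sum_ka_k\pi_k^2\le C .$$

This bounds the Hessian. ∎

### E. Proof of Lemma 4

If $A=\infty$, discard the server calls from $\mathcal P$, since they have $o=0$. The vector $u_s$ and the observed blocks are jointly Gaussian, and their $p$ coordinates are independent and identically distributed. Hence $\mu=\sum_{e\in\mathcal P}\beta_e\,o_s^{(e)}$ for deterministic scalars $\beta_e$. Both $\mu$ and $u_s-\mu$ are isotropic centered Gaussians, and the residual is independent of the observations. It remains to show that $\mathbb E\|\mu\|^2\le1/2$.

Let $\beta'$ and $\beta''$ be the sums of the $\beta_e$ over server calls and client calls, and let $\beta=\beta'+\beta''$. Write $\mu=\beta u_s+E'+E''$, where $E'$ and $E''$ collect the errors of the server and of the clients. These three terms are independent.

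If $q_0\ge1$, the Cauchy–Schwarz inequality and (S1) give

$$\mathbb E\|E'\|^2\ge\frac{2\sigma_0^2}{\epsilon^2q_0}\,\beta'^2\ge2\beta'^2 .$$

Let $b_i$ be the sum of the coefficients of client $i$. At most $r$ of the $b_i$ are nonzero. If $q\ge1$, the same inequality and (S2) give

$$\mathbb E\|E''\|^2\ge\tau^2\Big(\sum_ib_i^2-\frac{\beta''^2}{N}\Big)+\frac{2\sigma^2}{\epsilon^2q}\,\beta''^2\ge\Big[\tau^2\Big(\frac1r-\frac1N\Big)+\frac{2\sigma^2}{\epsilon^2q}\Big]\beta''^2\ge2\beta''^2 .$$

If $q_0=0$ or $q=0$, the corresponding coefficient sum is zero and the final bound is trivial. Since $\mu$ is a conditional mean,

$$\beta=\mathbb E\langle\mu,u_s\rangle=\mathbb E\|\mu\|^2\ge\beta^2+2\beta'^2+2\beta''^2\ge2\beta^2 .$$

Thus $\mathbb E\|\mu\|^2=\beta\le1/2$. ∎
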